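# A Short Proof of Tractability for Semi-Definite Robust Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract** A tracking filter for bounded adversarial noise can be designed by solving a Semi-Definite Programming (SDP) problem. The main theorem of Shtern and Ben-Tal states that, for fixed state and measurement dimensions, an interior point algorithm solves this problem in $O(\sqrt n\log(1/\epsilon))$ iterations of $O(n^3)$ arithmetic operations each. Here $n$ is the dimension of the noise history, and the initial gap is suppressed in the logarithm. In this paper we give a short self-contained proof. Only $O(n)$ entries of the matrix inequality depend on the variables, so the Newton matrix is a product of three matrices of size $O(n)$. This observation replaces the original case analysis. The iteration bound follows from an elementary estimate and an explicit starting point. The same proof covers partly probabilistic noise. Finally, for purely bounded noise, a separate argument allows the state dimension to grow as $O(n)$.

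**Keywords** Robust Estimation · Semidefinite Programming · Interior Point Methods

**Mathematics Subject Classification (2000)** 90C22 · 90C51 · 93C05

## 1 Introduction

A tracker estimates the position and velocity of an object from noisy measurements. In the linear model the state $\mathbf x_t\in\mathbb R^r$ and the output $\mathbf y_t\in\mathbb R^q$ satisfy

$$
\mathbf x_t=\mathbf F_t\mathbf x_{t-1}+\mathbf w_t,\qquad \mathbf y_t=\mathbf H_t\mathbf x_t+\mathbf v_t. \tag{1}
$$

When each noise vector is only known to lie in an ellipsoid, a filter is judged by its worst case error. Shtern and Ben-Tal [13] choose the filter's gain through an SDP relaxation of this criterion. Their main theorem [13, Theorem 1] bounds the cost of solving the relaxation.

The difficulty is the construction of the Newton matrix. The SDP has $O(n)$ variables and order $O(n)$, so the generic construction takes $O(n^4)$ operations. The only published proof of the theorem that we know is [13, Appendix A]. It derives the dual problem, checks the Slater conditions, reduces to data of full rank, and applies the method of [8]. It then splits the Newton matrix into three types of blocks, and finds a formula and an order of evaluation for each. The iteration count is stated without a derivation. Partly probabilistic noise requires four further cases [13, Appendix B].

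*Structure exploiting methods* offer other routes to the cost per iteration. One can factor the coefficient matrices and use low rank formulas, as in [2], or introduce new variables and decompose the matrix inequality, as in [10]. Either route must be combined with a convergence theorem, such as those in [11], and an initialization.

*Fast general solvers* [9,14] match or improve the total running time, up to logarithmic factors, without using any structure. They rely on fast matrix multiplication and amortized data structures, and their analysis is much longer.

In this paper we use a single fact about the structure: only $O(n)$ entries of the matrix inequality vary. There is then no need to distinguish between types of variables, to factor their coefficients, or to add variables. We also scale the problem so that its objective is a trace, which makes the zero gain with suitable multipliers a valid starting point. The resulting proof includes the iteration count. It uses no duality theorem, self-concordance theory or rank assumption.

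The tools have known origins. The Kronecker form of the Newton matrix is standard [1], its entrywise expansion is used in [4], and the common sparsity pattern of the coefficient matrices is exploited in [5,15]. Our convergence estimate is a condensed form of the method of approximate centers of Roos and Vial [12], extended to SDP in [7]. Our contribution is to show that, with this scaling and starting point, these ideas suffice for the whole theorem. Everything we need from them is proved below.

Sect. 2 states the problem. Sect. 3 analyzes Newton's method for trace minimization. Sect. 4 presents the main theorem and two extensions. The complete proof of the main theorem consists of Sect. 3 and appendix A.

Our notation follows [13]. The transpose, trace, Frobenius norm and pseudoinverse of $\mathbf A$ are $\mathbf A'$, $\mathrm{Tr}(\mathbf A)$, $\|\mathbf A\|_F$ and $\mathbf A^\dagger$. Orthogonality of matrices refers to the inner product $\mathbf A\circ\mathbf B=\mathrm{Tr}(\mathbf A'\mathbf B)$. We write $\mathrm{Diag}(\cdot)$ for a block diagonal matrix and $\mathbf e$ for the vector of ones. The coordinates of $\mathbb R^n$ are partitioned into $m$ nonempty blocks of sizes $n_1,\dots,n_m$, and $\mathcal I_i$ is the diagonal projector onto block $i$. Operations, including scalar square roots, are counted in exact real arithmetic.

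## 2 Problem Formulation

In this section we recall the SDP of [13]. Once the earlier gains are fixed, the estimation error for system (1) at time $T$ has the form $(\mathbf{KC}+\mathbf D)\boldsymbol\chi$. Here $\mathbf K\in\mathbb R^{r\times\tilde q}$ is the current gain, the matrices $\mathbf C\in\mathbb R^{\tilde q\times n}$ and $\mathbf D\in\mathbb R^{r\times n}$ are known, and each block of the normalized noise $\boldsymbol\chi\in\mathbb R^n$ lies in a unit ball. The gain is chosen by minimizing an upper bound on the worst case squared error:

$$
\min_{\mathbf K,\ \boldsymbol\mu\in\mathbb R^m}\ \mathbf e'\boldsymbol\mu
\qquad s.t.\qquad
\begin{bmatrix}\sum_{i=1}^m\mu_i\mathcal I_i&(\mathbf{KC}+\mathbf D)'\\ \mathbf{KC}+\mathbf D&\mathbf I\end{bmatrix}\succeq0. \tag{DSDR-P}
$$

The constraint implies $\boldsymbol\mu\ge0$. To solve a problem *with accuracy $\epsilon$* means to find a feasible point whose value exceeds the optimum by at most $\epsilon$.

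In [13] one has $m=2T+p+1$, $\tilde q\le qT+1$ and $n=O(T)$, with $p$, $q$ and $r$ constant. Since $m\le n$, this gives $\tilde q=O(n)$. We allow arbitrary $\mathbf C$, $\mathbf D$ and block sizes.

## 3 Trace Minimization

In this section $\mathbf Z_0,\mathbf B_1,\dots,\mathbf B_d$ are symmetric matrices of order $N$, and $\mathcal L$ is the span of the $\mathbf B_j$. We consider the problem

$$
\tau^*=\inf\{\mathrm{Tr}(\mathbf Z):\ \mathbf Z\in\mathbf Z_0+\mathcal L,\ \mathbf Z\succeq0\}. \tag{TP}
$$

Let $\mathbf Z\succ0$, $\mathbf W=\mathbf Z^{-1}$ and $\gamma>0$. The *Newton step* for the function $\gamma\,\mathrm{Tr}(\mathbf Z)-\ln\det\mathbf Z$ is defined by

$$
\boldsymbol\Delta\in\mathcal L,\qquad \mathbf W-\mathbf W\boldsymbol\Delta\mathbf W-\gamma\mathbf I\ \perp\ \mathcal L. \tag{2}
$$

Writing $\boldsymbol\Delta=\sum_ju_j\mathbf B_j$ turns (2) into

$$
\mathcal P\mathbf u=\mathbf v,\qquad \mathcal P_{ij}=\mathrm{Tr}(\mathbf B_i\mathbf W\mathbf B_j\mathbf W),\qquad v_i=\mathbf B_i\circ(\mathbf W-\gamma\mathbf I). \tag{3}
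$$

These are the normal equations for projecting $\mathbf I-\gamma\mathbf Z$ onto the span of the matrices $\mathbf W^{1/2}\mathbf B_j\mathbf W^{1/2}$. Hence they are solvable even when the $\mathbf B_j$ are linearly dependent.

**Algorithm 1** *Short-step barrier method*

> Start from $(\mathbf Z,\gamma)=(\mathbf Z_0,\gamma_0)$, set $\theta=1/(3\sqrt N)$, and repeat:
>
> (1) Find any solution $\mathbf u$ of system (3), and update $\mathbf Z\leftarrow\mathbf Z+\sum_ju_j\mathbf B_j$.
>
> (2) If $N/\gamma\le\epsilon$, return $\mathbf Z$. Otherwise update $\gamma\leftarrow(1+\theta)\gamma$.

We first bound the cost of an iteration.

**Proposition 1** *Suppose that all the $\mathbf B_j$ vanish outside a common set $J$ of positions, and that $N$, $d$ and $|J|$ are $O(n)$. Then an iteration of Algorithm 1 takes $O(n^3)$ operations.*

*Proof* For any $N\times N$ matrices $\mathbf W$ and $\mathbf Y$,

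$$
\mathrm{Tr}(\mathbf B_i\mathbf W\mathbf B_j\mathbf Y)=\sum_{(a,b)\in J}\ \sum_{(k,l)\in J}(\mathbf B_i)_{ab}\,W_{bk}Y_{la}\,(\mathbf B_j)_{kl}=(\mathbf G'\mathbf Q\mathbf G)_{ij}, \tag{4}
$$

where $G_{(a,b),j}=(\mathbf B_j)_{ab}$ and $Q_{(a,b),(k,l)}=W_{bk}Y_{la}$. The matrix $\mathbf G$ is $|J|\times d$ and $\mathbf Q$ is $|J|\times|J|$. Taking $\mathbf Y=\mathbf W$, we obtain $\mathcal P$ in $O(n^3)$ operations. Inverting $\mathbf Z$, forming $\mathbf v$, solving (3) by Gaussian elimination and updating $\mathbf Z$ also take $O(n^3)$ operations. □

With $\mathbf Y$ taken as the dual iterate, (4) is exactly the matrix computed case by case in [13, Appendices A and B]. Thus (4) also replaces those computations for the algorithm used there.

We now turn to the number of iterations.

**Definition 1** *A pair $(\mathbf Z,\gamma)$ with $\mathbf Z\succ0$ and $\gamma>0$ is* centered *if some symmetric matrix $\mathbf Y$, called a* witness, *satisfies*

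$$
\mathbf Y-\gamma\mathbf I\perp\mathcal L,\qquad \mathrm{Tr}\big((\mathbf I-\mathbf{ZY})^2\big)\le\tfrac14 .
$$

By similarity, the last trace equals $\|\mathbf I-\mathbf Z^{1/2}\mathbf Y\mathbf Z^{1/2}\|_F^2$.

**Proposition 2** *Let $(\mathbf Z,\gamma)$ be centered, with $\mathbf Z\in\mathbf Z_0+\mathcal L$. Let $\boldsymbol\Delta$ satisfy (2), and put $\mathbf Z_+=\mathbf Z+\boldsymbol\Delta$. Then $(\mathbf Z_+,(1+\theta)\gamma)$ is centered, and $\mathrm{Tr}(\mathbf Z_+)\le\tau^*+N/\gamma$.*

*Proof* Let $\mathbf Y$ be a witness, and put $\mathbf Y_+=\mathbf W-\mathbf W\boldsymbol\Delta\mathbf W$ and $\mathbf X=\mathbf W^{1/2}\boldsymbol\Delta\mathbf W^{1/2}$. By (2) we have $\mathbf Y_+-\gamma\mathbf I\perp\mathcal L$, and hence $\mathbf Y_+-\mathbf Y\perp\boldsymbol\Delta$. The Cauchy–Schwarz inequality gives

$$
\|\mathbf X\|_F^2=\boldsymbol\Delta\circ(\mathbf W-\mathbf Y_+)=\boldsymbol\Delta\circ(\mathbf W-\mathbf Y)=\mathbf X\circ(\mathbf I-\mathbf Z^{1/2}\mathbf Y\mathbf Z^{1/2})\le\tfrac12\|\mathbf X\|_F .
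$$

So the eigenvalues $\xi_1,\dots,\xi_N$ of $\mathbf X$ satisfy $\sum_k\xi_k^2\le\frac14$. Consequently both

$$
\mathbf Z_+=\mathbf Z^{1/2}(\mathbf I+\mathbf X)\mathbf Z^{1/2}\qquad\text{and}\qquad\mathbf Y_+=\mathbf W^{1/2}(\mathbf I-\mathbf X)\mathbf W^{1/2}
$$

are positive definite, and $\mathbf Z_+\mathbf Y_+$ is similar to $\mathbf I-\mathbf X^2$. Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$,

$$
\mathrm{Tr}\big((\mathbf I-(1+\theta)\mathbf Z_+\mathbf Y_+)^2\big)=\sum_k\big(\xi_k^2-\theta(1-\xi_k^2)\big)^2\le\sum_k\xi_k^4+N\theta^2\le\tfrac1{16}+\tfrac19<\tfrac14 .
$$

Thus $(1+\theta)\mathbf Y_+$ is a witness for the new pair. Finally, if $\tilde{\mathbf Z}$ is feasible for (TP), then $\mathbf Z_+-\tilde{\mathbf Z}\in\mathcal L$ and $\mathbf Y_+\circ\tilde{\mathbf Z}\ge0$, so

$$
\gamma\,\mathrm{Tr}(\mathbf Z_+-\tilde{\mathbf Z})=\mathbf Y_+\circ(\mathbf Z_+-\tilde{\mathbf Z})\le\mathbf Y_+\circ\mathbf Z_+=\sum_k(1-\xi_k^2)\le N. \qquad\square
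$$

Since $\ln(1+\theta)\ge\theta/(1+\theta)\ge1/(4\sqrt N)$, induction yields the following.

**Corollary 1** *If $(\mathbf Z_0,\gamma_0)$ is centered, then all iterates of Algorithm 1 are positive definite, and it solves (TP) with accuracy $\epsilon>0$ within $1+\lceil4\sqrt N\ln(1+N/(\gamma_0\epsilon))\rceil$ iterations.*

## 4 Complexity of Robust Filtering

In this section we apply these results to filter design. In (DSDR-P) the variables occupy only the diagonal and a border of width $r$. A diagonal scaling turns the objective into a trace, and we arrive at the main theorem.

**Theorem 1** *Let $r$ be fixed and $\tilde q=O(n)$, and put $\sigma=1+8\|\mathbf D\|_F^2$. For every $\epsilon>0$, an interior point algorithm with an explicit starting point solves (DSDR-P) with accuracy $\epsilon$ in at most*

$$
1+\left\lceil4\sqrt{n+r}\,\ln\!\Big(1+\frac{(n+r)\sigma}{\epsilon}\Big)\right\rceil
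$$

*iterations, each taking $O(n^3)$ operations.*

The proof is completed in appendix A.

This is [13, Theorem 1] at full strength. The factor $\log(1/\epsilon)$ in that statement abbreviates $\log(g_0/\epsilon)$, where $g_0$ is the initial duality gap, as the end of [13, Appendix A] makes explicit. The strictly feasible pair exhibited there has $g_0=m(\|\mathbf D\|^2+1)+r$. In that setting $n=O(m)$ and $r$ is fixed, so $(n+r)\sigma=O(g_0)$.

The theorem in [13] does not prescribe the interior point algorithm. Our iteration bound is for Algorithm 1, and we claim none for the line search method implemented there.

### 4.1 Partly Probabilistic Noise

Suppose now that the noise has $\bar n_1$ bounded coordinates, partitioned into $m$ blocks, and $\bar n_2$ random coordinates, with $n=\bar n_1+\bar n_2$. Put $\mathbf E_l=\mathbf K\mathbf C_l+\mathbf D_l\in\mathbb R^{r\times\bar n_l}$ for $l=1,2$. For a given $\alpha>0$, the filter of [13, Sect. 4.1] is obtained from

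$$
\begin{aligned}
\min_{\mathbf K,\ \boldsymbol\mu,\ \mathcal U=\mathcal U'}\ &(1+\alpha)\,\mathbf e'\boldsymbol\mu+(1+1/\alpha)\,\mathrm{Tr}(\mathcal U)\\
s.t.\quad&\begin{bmatrix}\sum_i\mu_i\mathcal I_i&\mathbf E_1'\\ \mathbf E_1&\mathbf I\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\mathcal U&\mathbf E_2\\ \mathbf E_2'&\mathbf I\end{bmatrix}\succeq0.
\end{aligned}\tag{5}
$$

Again only $O(n)$ entries vary, so the same proof gives [13, Theorem 2].

**Theorem 2** *Let $r$ be fixed and $\tilde q=O(n)$, and put $\sigma_\alpha=1+8(1+\alpha)\|\mathbf D_1\|_F^2+8(1+1/\alpha)\|\mathbf D_2\|_F^2$. An interior point algorithm solves (5) with accuracy $\epsilon>0$ in $O(\sqrt n\log(2+n\sigma_\alpha/\epsilon))$ iterations, each taking $O(n^3)$ operations.*

The details appear in appendix B.

### 4.2 Growing State Dimension

We return to purely bounded noise. If $r$ grows with $n$, the gain alone may contribute order $n^2$ unknowns to the Newton system. It can, however, be eliminated in advance. The next proposition is a form of the projection lemma of robust control [6]. In optimal recovery it appears in Foucart and Liao [3, Lemmas 3 and 4].

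**Proposition 3** *Let the columns of $\mathbf V$ be an orthonormal basis of $\ker\mathbf C$, and let $\mathbf M$ be symmetric. If*

$$
\mathbf M\succeq(\mathbf{KC}+\mathbf D)'(\mathbf{KC}+\mathbf D) \tag{6}
$$

*for some $\mathbf K$, then $\mathbf M\succeq0$ and $\mathbf V'(\mathbf M-\mathbf D'\mathbf D)\mathbf V\succeq0$. Conversely, if $\mathbf M\succ0$ and $\mathbf V'(\mathbf M-\mathbf D'\mathbf D)\mathbf V\succeq0$, then (6) holds for*

$$
\mathbf K=\mathbf D(\boldsymbol\Pi-\mathbf I)\mathbf C^\dagger,\qquad\boldsymbol\Pi=\mathbf V(\mathbf V'\mathbf M\mathbf V)^{-1}\mathbf V'\mathbf M, \tag{7}
$$

*where $\boldsymbol\Pi=\mathbf 0$ if the kernel is trivial.*

*Proof* The first claim follows from $\mathbf{CV}=\mathbf 0$. For the second, the identities $\mathbf C^\dagger\mathbf C=\mathbf I-\mathbf{VV}'$ and $\boldsymbol\Pi\mathbf V=\mathbf V$ give $\mathbf{KC}+\mathbf D=\mathbf D\boldsymbol\Pi$. The matrix $\boldsymbol\Pi$ is the orthogonal projector onto $\ker\mathbf C$ in the inner product defined by $\mathbf M$. Hence, for every $\boldsymbol\chi$,

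$$
\|\mathbf D\boldsymbol\Pi\boldsymbol\chi\|^2\le(\boldsymbol\Pi\boldsymbol\chi)'\mathbf M(\boldsymbol\Pi\boldsymbol\chi)\le\boldsymbol\chi'\mathbf M\boldsymbol\chi. \qquad\square
$$

Running Algorithm 1 on the multipliers alone removes the assumption that $r$ is fixed.

**Theorem 3** *Let $r=O(n)$ and $\tilde q=O(n)$, and put $\sigma=1+8\|\mathbf D\|_F^2$. Problem (DSDR-P) can be solved with accuracy $\epsilon>0$ by $O(\sqrt n\log(2+n\sigma/\epsilon))$ interior point iterations on a reduced problem. Each iteration, the reduction, and the recovery of the gain take $O(n^3)$ operations.*

The proof appears in appendix C.

## 5 Summary

For a fixed state dimension, the robust tracking SDP has only $O(n)$ varying entries, and identity (4) converts this fact into an $O(n^3)$ Newton step. Writing the objective as a trace gives an explicit starting point and an elementary iteration bound. One argument therefore proves both interior point theorems of [13]. For purely bounded noise, eliminating the gain extends the bounds to $r=O(n)$. We have not proved this extension for problem (5).

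## Appendix A Solving problem (DSDR-P)

Let $\mathbf S=\sum_in_i^{-1/2}\mathcal I_i$. Multiplying the constraint on both sides by $\mathrm{Diag}(\mathbf S,\mathbf I)$ gives the equivalent constraint

$$
\mathbf Z(\mathbf K,\boldsymbol\mu)=\begin{bmatrix}\sum_i(\mu_i/n_i)\mathcal I_i&\mathbf S(\mathbf{KC}+\mathbf D)'\\(\mathbf{KC}+\mathbf D)\mathbf S&\mathbf I\end{bmatrix}\succeq0. \tag{8}
$$

Since $\mathrm{Tr}(\mathbf Z)=\mathbf e'\boldsymbol\mu+r$, the problem has the form (TP). The $\mathbf B_j$ are the coefficient matrices of the scalar variables, and the vector $\mathbf u$ in Algorithm 1 is the update of $(\mathbf K,\boldsymbol\mu)$. We have

$$
N=n+r,\qquad d=m+r\tilde q,\qquad|J|\le(2r+1)n,
$$

so each iteration takes $O(n^3)$ operations by Proposition 1.

Start from $\mathbf K=\mathbf 0$, $\mu_i=\sigma n_i$ and $\gamma_0=1/\sigma$, and take $\mathbf Y=\mathrm{Diag}(\mathbf I_n/\sigma,\mathbf I_r)$. Then

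$$
\mathbf Z_0=\begin{bmatrix}\sigma\mathbf I&\mathbf{SD}'\\ \mathbf{DS}&\mathbf I\end{bmatrix},\qquad
\mathbf I-\mathbf Z_0\mathbf Y=-\begin{bmatrix}\mathbf 0&\mathbf{SD}'\\ \mathbf{DS}/\sigma&\mathbf 0\end{bmatrix}. \tag{9}
$$

Because $\sigma>8\|\mathbf{DS}\|_F^2$, we have $\mathbf Z_0\succ0$ and $\mathrm{Tr}((\mathbf I-\mathbf Z_0\mathbf Y)^2)=2\|\mathbf{DS}\|_F^2/\sigma\le\frac14$. The matrix $\mathbf Y-\gamma_0\mathbf I$ is supported on the lower right block, where every element of $\mathcal L$ vanishes. Hence $(\mathbf Z_0,\gamma_0)$ is centered, and Corollary 1 proves Theorem 1. □

## Appendix B Solving the problem with partly probabilistic noise

Put $a=1+\alpha$ and $b=1+1/\alpha$, and define $\mathbf S$ as in appendix A for the bounded coordinates. Multiply the two constraints of (5) on both sides by $\mathrm{Diag}(\sqrt a\,\mathbf S,\mathbf I)$ and $\mathrm{Diag}(\sqrt b\,\mathbf I_r,\mathbf I)$, respectively. Let $\mathbf Z$ be the block diagonal matrix formed from the results. Its trace is the objective plus the constant $r+\bar n_2$. Moreover,

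$$
N=n+2r,\qquad d\le m+r\tilde q+r^2,\qquad|J|\le(2r+1)n+r^2,
$$

so Proposition 1 applies.

Start from $\mathbf K=\mathbf 0$, $\mu_i=\sigma_\alpha n_i/a$, $\mathcal U=(\sigma_\alpha/b)\mathbf I$ and $\gamma_0=1/\sigma_\alpha$. Both blocks of $\mathbf Z_0$ have the form (9), with $\sigma_\alpha$ in place of $\sigma$, and with $\sqrt a\,\mathbf D_1\mathbf S$ or $\sqrt b\,\mathbf D_2'$ in place of $\mathbf{DS}$. Choose $\mathbf Y$ in each block as in appendix A. Then $\mathbf Z_0\succ0$, $\mathbf Y-\gamma_0\mathbf I\perp\mathcal L$, and

$$
\mathrm{Tr}\big((\mathbf I-\mathbf Z_0\mathbf Y)^2\big)=\frac{2\big(a\|\mathbf D_1\mathbf S\|_F^2+b\|\mathbf D_2\|_F^2\big)}{\sigma_\alpha}\le\frac14 .
$$

Corollary 1 proves Theorem 2. □

## Appendix C Solving problem (DSDR-P) by eliminating the gain

Keep $\sigma$ as in Theorem 3, and replace $\mathbf C,\mathbf D$ by $\mathbf{CS},\mathbf{DS}$. This does not increase $\|\mathbf D\|_F$. Put $\mathbf M=\sum_i(\mu_i/n_i)\mathcal I_i$, so that $\mathbf e'\boldsymbol\mu=\mathrm{Tr}(\mathbf M)$. By the Schur complement, (8) is equivalent to (6).

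Choose an orthogonal matrix $[\mathbf V_1,\mathbf V_2]$ such that the columns of $\mathbf V_1$ span $\ker\mathbf C$, and let $\mathbf V_3=\mathbf I_n$. Omitting empty blocks, define

$$
\mathbf Z(\boldsymbol\mu)=\mathrm{Diag}\big(\mathbf V_1'(\mathbf M-\mathbf D'\mathbf D)\mathbf V_1,\ \mathbf V_2'\mathbf M\mathbf V_2,\ \mathbf M\big).
$$

The middle block is redundant as a constraint. It is included so that $\mathrm{Tr}(\mathbf Z)=2\,\mathbf e'\boldsymbol\mu-\|\mathbf D\mathbf V_1\|_F^2$.

By Proposition 3, every feasible $(\mathbf K,\boldsymbol\mu)$ satisfies $\mathbf Z(\boldsymbol\mu)\succeq0$. Conversely, (7) extends every $\boldsymbol\mu$ with $\mathbf Z(\boldsymbol\mu)\succ0$ to a feasible pair. It therefore suffices to run Algorithm 1 with $N=2n$, $d=m$ and

$$
\mathbf B_i=\mathrm{Diag}(\mathbf V_1'\mathcal I_i\mathbf V_1,\ \mathbf V_2'\mathcal I_i\mathbf V_2,\ \mathcal I_i).
$$

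Start from $\mathbf M=\sigma\mathbf I$ and $\gamma_0=1/\sigma$, with $\mathbf Y=\gamma_0\mathbf I$. The symmetric matrix $\mathbf I-\mathbf Z_0\mathbf Y=\mathrm{Diag}(\mathbf V_1'\mathbf D'\mathbf D\mathbf V_1,\mathbf 0,\mathbf 0)/\sigma$ has Frobenius norm at most $1/8$. Hence $\mathbf Z_0\succ0$, the pair is centered, and Corollary 1 gives the iteration bound.

For the cost, write $\mathbf W=\mathrm{Diag}(\mathbf W_1,\mathbf W_2,\mathbf W_3)$ and compute $\mathbf R_l=\mathbf V_l\mathbf W_l\mathbf V_l'$. System (3) becomes

$$
\mathcal P_{ij}=\sum_{l=1}^3\|\mathcal I_i\mathbf R_l\mathcal I_j\|_F^2,\qquad v_i=\sum_{l=1}^3\mathrm{Tr}(\mathcal I_i\mathbf R_l)-2\gamma n_i,
$$

which is assembled in one pass over the entries of the $\mathbf R_l$. After solving it, add $\sum_iu_i\mathcal I_i$ to $\mathbf M$ and recompute $\mathbf Z$. An iteration thus needs a constant number of products and linear solves of size $O(n)$. Computing $\mathbf V_1,\mathbf V_2$ and evaluating (7) also take $O(n^3)$ operations. This proves Theorem 3. □
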